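# Generating Countable-State Hidden Markov Processes without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a hidden Markov model (HMM) can hold information about future output that the past output does not reveal. We ask whether the same process can always be generated from independent noise without such foresight, that is, whether its filtration is standard in Vershik's sense. For invariant, irreducible, aperiodic HMMs with countably many states and a finite alphabet, there is a sharp moment threshold. The process is standard whenever the return time to some hidden state has a finite moment of order $3/2$. No smaller order suffices: we construct an HMM with all lower moments finite whose output has finite excess entropy and is not standard.

## I. Introduction

A stationary process $(X_t)$ is *standard* if it can be produced from independent noise by a mechanism that reads the noise in order and never knows more about the next symbol than the earlier symbols reveal. The notion is due to Vershik [1] and has an equivalent form in terms of couplings [2, 3]. Two optimal predictors start from independent pasts, and each samples its next symbol from its own prediction. The process is standard if their random choices can be correlated so as to bring their recent outputs into agreement with high probability.

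Travers and Crutchfield [4] showed that an invariant HMM with countably many states can generate an ergodic process with infinite excess entropy; see also Ref. [5]. Their Branching Copy Process owes its long memory to long excursions from a root state. Its machine is unifilar, so each choice it makes is displayed at once in the output. A general HMM also makes choices that appear only later, and its state then holds *oracular* information [6]. A mixing countable-state chain can always be driven by independent noise [7], but that noise carries the same advance information. Can the foresight always be removed? We know of no earlier treatment of this question.

We answer it in terms of the return time $\tau$ to a fixed hidden state. Among invariant, irreducible, aperiodic HMMs with countable state set and finite alphabet:

1. If $\mathbb E\tau^{3/2}<\infty$, the output process is standard (Prop. 2).
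2. There is an HMM with $\mathbb E\tau^p<\infty$ for every $p<3/2$ whose output has finite excess entropy and is not standard (Prop. 3).

Thus a finite moment of order $p$ guarantees standardness exactly when $p\ge 3/2$. The corresponding threshold for finite excess entropy is $2$, so the first statement covers processes with infinite excess entropy.

Earlier sufficient conditions for standardness [8–10] concern the influence of the remote past on the next symbol. This influence must be uniformly small or, under a positivity assumption, summable in mean. Proposition 2 assumes nothing about the output. Known nonstandard stationary examples include random walk in random scenery [11] and an endomorphism with Bernoulli natural extension [12]. We know of none with a mixing countable-state generator. The closest precedent for our example is the nonstationary one of Dubins, Feldman, Smorodinsky, and Tsirelson [13]. From it we take the idea that many tiny biases can be nearly undetectable and still obstruct a coupling made in real time.

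## II. Background

### A. Hidden Markov Models

We write $X_{a:b}=X_a\ldots X_{b-1}$, and $X_{<a}$ and $X_{\ge a}$ for the infinite past and future. Logarithms are natural, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The entropy rate is $h_\mu=H[X_0|X_{<0}]$ and the excess entropy is $\mathbf E=I[X_{<0};X_{\ge0}]$. A process is *finitary* if $\mathbf E<\infty$.

**Definition 1.** A *countable-state HMM* consists of a countable state set $\mathcal S$, a finite alphabet $\mathcal X$, nonnegative matrices $T^{(x)}$ for $x\in\mathcal X$ with stochastic sum $T$, and a probability vector $\pi=\pi T$.

This is the invariant, edge-emitting model of Ref. [4]. It defines a stationary sequence $(S_t,X_t)_{t\in\mathbb Z}$ in which $X_t$ labels the transition from $S_t$ to $S_{t+1}$. We always assume that $T$ is irreducible, so this sequence is ergodic. Fix a state $o$, the *root*. Let $\mathbb P_o$ be the law of the machine started there and $\tau$ its first return time.

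For $a\le b$, the Markov property and Bayes' rule show that the conditional probability, given all of $X$, of a state path $s_a,\ldots,s_b$ is proportional to

$$
\mathbb P(S_a=s_a|X_{<a})\;\prod_{u=a}^{b-1}T^{(X_u)}_{s_us_{u+1}}\;\frac{\mathbb P(S_b=s_b|X_{\ge b})}{\pi_{s_b}} . \tag{1}
$$

So, given $X$, the states form an inhomogeneous Markov chain. The same holds given any interval of the output. Once $S_a$, $S_b$, and $X_{a:b}$ are fixed, the intermediate states have a law proportional to the middle product in Eq. (1), whatever happens outside. We call this the *bridge law*.

Taking $a=b=0$ and summing Eq. (1) over states gives the density $D$ of the joint law of $(X_{<0},X_{\ge0})$ with respect to the product of its marginals. In particular, this density always exists.

### B. Standardness and Causal Couplings

Fix a version $g(x|w)$ of $\mathbb P(X_0=x|X_{<0}=w)$. Probabilities conditional on an individual past $w$ are always computed by iterating $g$.

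**Definition 2.** The process is *standard* if there are i.i.d. uniform variables $(U_t)_{t\le0}$ and a copy of $(X_t)_{t\le0}$ such that, for every $t\le0$,

$$
X_t=f_t(U_t,U_{t-1},\ldots)\qquad\text{and}\qquad \mathbb P(X_t=x|U_{<t})=g(x|X_{<t}).
$$

The measurable functions $f_t$ may depend on $t$.

The second equation expresses the absence of foresight.

**Definition 3.** A *causal coupling* is a pair $X,X'$ of copies of the process, adapted to a filtration $(\mathcal F_t)$, such that for all $t$

$$
\mathbb P(X_t=x|\mathcal F_{t-1})=g(x|X_{<t}),\qquad \mathbb P(X'_t=x|\mathcal F_{t-1})=g(x|X'_{<t}).
$$

It is *initially independent* if $X_{<t_0}$ and $X'_{<t_0}$ are independent for some $t_0$.

**Lemma 1** ([2, 3]). *A finite-alphabet process is standard if and only if, for all $m$ and $\varepsilon>0$, some initially independent causal coupling on the times $t\le0$ has $\mathbb P(X_{-m:1}\ne X'_{-m:1})<\varepsilon$.*

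This is the equivalence of standardness with I-cosiness. It suffices to test finite blocks, because their functions are dense in $L^1$.

### C. Forgetting

The error made by predicting the entire future from only $t$ symbols is

$$
\gamma(t)=\mathbb E\big\|\mathbb P(X_{\ge0}\in\cdot\,|X_{<0})-\mathbb P(X_{\ge0}\in\cdot\,|X_{-t:0})\big\| .
$$

The hidden chain forgets its past at each visit to the root. An observer may be unable to locate these visits, however, and may never learn the state. The next bound holds nonetheless. Its proof is in App. A.

**Proposition 1.** *If an irreducible countable-state HMM has $\mathbb E\tau^p<\infty$ for some $p>1$, then $\sum_{t\ge1} t^{p-2}\gamma(t)<\infty$.*

For finite HMMs, related exponential bounds were proved by Birch [14] under a positivity condition and by Travers [15] under path-mergeability. Neither condition is assumed here.

We also use three classical results.

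**Lemma 2.**

(a) (Burkholder [16].) *For a martingale with $f_0=0$ and any $\lambda>0$,*
$$
\mathbb P\Big(\sum_n(f_{n+1}-f_n)^2>\lambda^2\Big)\le \frac3\lambda\sup_n\mathbb E|f_n| .
$$

(b) (Baum and Katz [17].) *If the $Z_i$ are i.i.d. with $\mathbb E|Z_1|^p<\infty$ and $p\ge1$, then for every $\varepsilon>0$,*
$$
\sum_n n^{p-2}\,\mathbb P\big(|Z_1+\dots+Z_n-n\mathbb EZ_1|>\varepsilon n\big)<\infty .
$$

(c) (Gut [18].) *If, in addition, $\mathbb EZ_1>0$, then $\min\{n:Z_1+\dots+Z_n>0\}$ has a finite moment of order $p$.*

## III. Constructions

We first construct a coupling that succeeds when $\mathbb E\tau^{3/2}<\infty$, and then a machine for which every causal coupling fails.

A heuristic, not used in the proofs, explains the exponent. If $\mathbb P_o(\tau>L)\approx L^{-p}$, an excursion of length about $L$ is under way with probability about $L^{1-p}$. It can bias each of its symbols by nearly $L^{-1/2}$ without being noticed. This shifts an observer's predictions by $L^{1/2-p}$ per step, or $L^{3/2-p}$ in total over $L$ steps. The total is large when $p<3/2$.

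### A. Lock and Release: A causal coupling for machines with a finite moment of order 3/2

In this subsection the HMM is irreducible and aperiodic, and $\mathbb E\tau^{3/2}<\infty$.

We say that two copies are *locked* when their next symbols are drawn from a maximal coupling of their predictions. With current pasts $w$ and $w'$, both then emit $x$ with probability $\min\{g(x|w),g(x|w')\}$. We show that, from suitable pasts, the time to the first disagreement has infinite mean. Repeated attempts then make disagreements rare. This last step follows the null-recurrence idea of Berbee [19], also used in Refs. [8, 9].

Let $\mathbb Q$ be the product of the laws of the past $w$ and the future $y$, and define

$$
M_n(w,y)=\frac{\mathbb P(X_{0:n}=y_{0:n}|X_{<0}=w)}{\mathbb P(X_{0:n}=y_{0:n})},\qquad
r_n=\frac{M_{n+1}}{M_n}=\frac{g(y_n|wy_{0:n})}{\mathbb P(X_n=y_n|X_{0:n}=y_{0:n})}.
$$

**Claim 1.** *Under the stationary law, $\sum_{i<n}|\log r_i|=o(\log n)$ almost surely.*

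*Proof.* Under $\mathbb Q$, the sequence $M_n=\mathbb E_{\mathbb Q}[D|w,y_{0:n}]$ is a martingale converging to $D$. The measure $M_n\mathbb Q$ gives $(w,y_{0:n})$ its stationary law and draws the rest of $y$ conditionally on $y_{0:n}$ alone. Hence

$$
\mathbb E_{\mathbb Q}|D-M_n|=2\gamma(n).
$$

For $t\le n$, conditional Jensen gives $\mathbb E_{\mathbb Q}|M_n-M_t|\le2\gamma(t)$, and so $\gamma(n)\le2\gamma(t)$. Together with Prop. 1, this yields $\sum_j2^{j/2}\gamma(2^j)<\infty$.

Let $V_j=\sum_{2^j\le n<2^{j+1}}|M_{n+1}-M_n|$. By the Cauchy–Schwarz inequality and Lemma 2(a),

$$
\mathbb Q(V_j>\lambda)\le\mathbb Q\Big(\sum_{2^j\le n<2^{j+1}}(M_{n+1}-M_n)^2>2^{-j}\lambda^2\Big)\le\frac6\lambda\,2^{j/2}\gamma(2^j).
$$

By the Borel–Cantelli lemma, $V_j\to0$ almost surely under $\mathbb Q$, hence also under the stationary law $D\mathbb Q$. Therefore $\sum_{i<n}|M_{i+1}-M_i|=o(\log n)$.

Under the stationary law, every $M_n$ and the limit $D$ are almost surely positive, so $\inf_nM_n>0$. The claim follows from $|\log r_i|\le|M_{i+1}-M_i|/\inf_nM_n$. ∎

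**Claim 2.** *There are $c>0$ and a set $G$ of pasts with $\mathbb P(G)>0$ such that, for all $w,w'\in G$ and $n\ge1$, locked copies started from $w$ and $w'$ agree for $n$ steps with probability at least $cn^{-1/2}$.*

*Proof.* For a constant $C$, let $A_w$ be the set of futures $y$ such that

$$
\sum_{i<n}|\log r_i(w,y)|\le C+\tfrac14\log n\qquad\text{for all }n\ge1 .
$$

Claim 1 remains true conditionally on $S_0=o$. Under this conditioning the future is independent of the past and has law $\mathbb P_o$. So, for $C$ large, the set $G=\{w:\mathbb P_o(A_w)\ge3/4\}$ has positive probability.

For $w,w'\in G$ we have $\mathbb P_o(A_w\cap A_{w'})\ge1/2$. Thus $A_w\cap A_{w'}$ has stationary probability at least $\pi_o/2$. The probability of agreeing for $n$ steps is

$$
\begin{aligned}
\sum_{y_{0:n}}\prod_{i<n}\min\{g(y_i|wy_{0:i}),g(y_i|w'y_{0:i})\}
&\ge\int_{A_w\cap A_{w'}}\prod_{i<n}\min\{r_i(w,y),r_i(w',y)\}\,\mathbb P(dy)\\
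&\ge\frac{\pi_o}{2}\,e^{-2C}n^{-1/2},
\end{aligned}
$$

where we used $\min\{r,r'\}\ge e^{-|\log r|-|\log r'|}$. ∎

We now define the coupling. Take $X_{<0}$ and $X'_{<0}$ independent, and proceed from time $0$ in *rounds*. At the start of a round, draw a fresh variable $\rho$ with $\mathbb P(\rho=j)=2^{-j}$ for $j\ge1$. For $\rho$ steps, let the copies sample independently from their own predictions. Then lock them. The round ends with the first disagreement of the locked copies, if there is one.

Each symbol is drawn from its own copy's prediction, so the coupling is causal.

**Claim 3.** *Under this coupling, $\frac1N\sum_{t=0}^{N-1}\mathbb P(X_t\ne X'_t)\to0$.*

*Proof.* Let $J_N$ be the number of rounds starting in $[0,N)$. A round contains at most $\rho+1$ disagreements, and $\mathbb E\rho=2$. So the sum is at most $3\mathbb EJ_N$, and it suffices to show that $\mathbb EJ_N=o(N)$.

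As $j\to\infty$, we have $\mathbb P(X_{<j}\in G|X_{<0})\to\mathbb P(G)$ in $L^1$. For sets depending on finitely many symbols, this follows from the convergence theorem for aperiodic chains. The general case follows by approximation. Given $\varepsilon>0$, we may therefore fix $j$ such that

$$
G'=\{w:\mathbb P(X_{<j}\in G|X_{<0}=w)\ge\mathbb P(G)/2\}
$$

has probability at least $1-\varepsilon$.

Call a round *favorable* if both pasts lie in $G'$ when it starts. Each copy is stationary, so the expected number of unfavorable rounds starting in $[0,N)$ is at most $2\varepsilon N$.

By Claim 2, a favorable round lasts at least $N$ steps with conditional probability at least $c'N^{-1/2}$, where $c'=2^{-j}(\mathbb P(G)/2)^2c$. Its length truncated at $N$ therefore has conditional mean at least $c'\sqrt N$. The truncated lengths of all rounds starting in $[0,N)$ sum to at most $2N$. Hence the expected number of favorable ones is at most $2\sqrt N/c'$.

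Thus $\limsup\mathbb EJ_N/N\le2\varepsilon$ for every $\varepsilon>0$. ∎

**Proposition 2.** *An irreducible, aperiodic countable-state HMM with $\mathbb E\tau^{3/2}<\infty$ generates a standard process.*

*Proof.* Fix $m$ and $\varepsilon$. By Claim 3 and a union bound, some $t\ge m$ has $\mathbb P(X_{t-m:t+1}\ne X'_{t-m:t+1})<\varepsilon$. Shift time by $t$ and apply Lemma 1. ∎

**Remark.** If $\mathbb E\tau^2<\infty$, the process is finitary. Indeed, the word emitted from time $0$ until the next visit to the root then has finite mean length, hence finite entropy, and past and future are independent given that word. The Branching Copy machine has $\mathbb P_o(\tau>t)$ of order $t^{-2}$ and $\mathbf E=\infty$ [4]. It satisfies Prop. 2. So does every observation of it through a memoryless finite-alphabet channel, since a channel leaves the hidden chain unchanged.

### B. Hashed Echo Process: A finitary nonstandard process with a countable-state presentation

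Like the Branching Copy machine, the next machine occasionally records a long stretch of its own output. It gives no sign of doing so, and it does not replay the record. It biases some later bits very slightly toward a parity check of the record. One disagreement between two copies changes many of these checks. The two predictions are then pulled in opposite directions often enough to cause another disagreement.

The alphabet is $\{0,1\}^2$, and we write $X_t=(R_t,B_t)$. For each *level* $k\ge21$, set

$$
L_k=2^{k^2},\qquad \delta_k=2^{-5k}L_k^{-1/2},\qquad \lambda_k=2^{10k}L_k^{-3/2},\qquad b_k=k^2+k+5 .
$$

Then $\sum_kL_k\lambda_k<1/8$. The construction has four parts.

*Checks.* For each $k$, fix vectors $c_{k,a}\in\mathbb F_2^{2L_k}$, indexed by the $16L_k$ *addresses* $a\in\{0,1\}^{k^2+4}$, such that

$$
\text{every } z\ne0 \text{ has } \langle c_{k,a},z\rangle=1 \text{ for at least a quarter of the addresses.} \tag{2}
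$$

Such vectors exist by the usual random-coding argument. For independent uniform vectors, Hoeffding's inequality and a union bound show that (2) fails with probability at most $4^{L_k}e^{-2L_k}<1$.

*Hashes.* Let $K_t$ be the number of consecutive zeros of $R$ immediately before time $t$. Suppose $K_t=k\ge21$. Then $R_{t-b_k:t}=a\,1\,0^k$ for some address $a$, and the *hash* at time $t$ is

$$
Y_t=\langle c_{k,a},X_{t-L_k:t}\rangle\in\mathbb F_2 .
$$

*Triggers.* At each time $u$ and level $k$, a hidden *trigger* occurs independently with probability $\lambda_k$. It is *live* at the times $u<t<u+2L_k$. It makes level $k$ *active* at the times $u+L_k\le t<u+2L_k$.

*Output.* The bit $R_t$ is fair and independent of all else drawn so far. If $K_t=k\ge21$ and level $k$ is active at time $t$, then $B_t=Y_t$ with probability $(1+\delta_k)/2$. Otherwise $B_t$ is fair.

The state at time $t$ consists of $K_t$, the levels and ages of the live triggers, and the output since the oldest live trigger. This contains $X_{t-L_k:t}$ whenever level $k$ is active, so the rules define an HMM. The root $o$ has $K_t=0$ and no live triggers. We keep only the countably many states reachable from it.

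**Claim 4.** *The hidden chain is irreducible, aperiodic, and positive recurrent, and $\mathbb E\tau^p<\infty$ for every $p<3/2$.*

*Proof.* Start at the root. Let $\xi_{k,t}$ indicate a trigger at level $k$ and time $t$, and put

$$
\zeta_t=\mathbf 1\{R_t=0\}+\sum_k2L_k\xi_{k,t}.
$$

These variables are i.i.d. with mean less than $3/4$. For $1\le p<3/2$, Minkowski's inequality gives

$$
(\mathbb E\zeta_0^p)^{1/p}\le1+2\sum_k2^{10k/p}L_k^{1-3/(2p)}<\infty .
$$

By Lemma 2(c), $N=\min\{n:\sum_{0\le t<n}(1-\zeta_t)>0\}$ has a finite moment of order $p$.

For every $0\le u<N$, minimality of $N$ gives $\sum_{u\le t<N}\zeta_t\le N-u-1$. Taking $u=N-1$ shows that $R_{N-1}=1$. A level-$k$ trigger at time $u$ has $2L_k\le N-u-1$, so it is not live at time $N$. Thus $S_N=o$ and $\tau\le N$.

This proves the moment bound and positive recurrence. Irreducibility follows because every state is reachable from the recurrent state $o$. The root has a self-loop, so the chain is aperiodic. ∎

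We call the stationary output the *Hashed Echo Process*. Visits to the root are determined by the triggers and by $R$, and they occur arbitrarily far in the past. The stationary process is obtained by applying the rules forward from any such visit.

**Claim 5.** *The Hashed Echo Process is finitary.*

*Proof.* Let $\Xi$ consist of $K_0$ and the triggers live at time $0$. Since $H[\xi_{k,0}]=O(k^2\lambda_k)$,

$$
H[\Xi]\le H[K_0]+\sum_k2L_kH[\xi_{k,0}]<\infty .
$$

The triggers $\xi^+$ at nonnegative times are independent of $(X_{<0},\Xi)$. Therefore

$$
I[X_{<0};X_{0:n}]\le H[\Xi]+I[X_{<0};X_{0:n}\,|\,\Xi,\xi^+].
$$

The last term is at most the mean relative entropy of the law of $X_{0:n}$ given $(X_{<0},\Xi,\xi^+)$ with respect to any law depending only on $(\Xi,\xi^+)$. Choose the law given by the same output rule, except that $B_t$ is fair whenever its hash would involve negative times.

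At level $k$, the two rules differ only at times $t<L_k$. The relative entropy of the biased bit with respect to a fair bit is at most $\delta_k^2$. By the chain rule, the total is at most $\sum_kL_k\delta_k^2=\sum_k2^{-10k}$, uniformly in $n$. ∎

For the remaining claims we use the following notation:

- $\alpha_k=1-(1-\lambda_k)^{L_k}\ge L_k\lambda_k/2$ is the probability that level $k$ is active at a given time.
- $\beta_{k,t}$ is the conditional probability, given $X_{<t}$, that level $k$ is active at time $t$.
- Time $t$ is *$k$-weak* if $\beta_{k,t}<\alpha_k/2$.

On the event $K_t=k$, the observer's prediction is

$$
\mathbb P(B_t=Y_t|X_{<t})=\tfrac12(1+\delta_k\beta_{k,t}). \tag{3}
$$

The observer can rarely rule out that a level is active.

**Claim 6.** *Each time is $k$-weak with probability at most $4\cdot2^{-5k}$.*

*Proof.* Let $P_1$ and $P_0$ be the laws of $X_{<t}$ given that level $k$ is, or is not, active at time $t$. Bayes' rule gives

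$$
\mathbb E|\beta_{k,t}-\alpha_k|=2\alpha_k(1-\alpha_k)\|P_1-P_0\| .
$$

By Markov's inequality, it suffices to show that $\|P_1-P_0\|\le2^{-5k}$.

Activity at time $t$ is decided by the level-$k$ triggers in $(t-2L_k,t-L_k]$. These affect no symbol up to time $t-L_k$. So they are independent of the pair formed by $X_{\le t-L_k}$ and all the other triggers.

Fix that pair, and compare any pattern of the deciding triggers with the empty pattern. The output rules differ at fewer than $L_k$ times before $t$, each time by a biased bit replacing a fair one. The relative entropy is thus at most $L_k\delta_k^2=2^{-10k}$. Pinsker's inequality and averaging complete the proof. ∎

**Claim 7.** *There is an $m$ such that, for every causal coupling and every time $t$,*

$$
\mathbb P\big(X_{<t}\ne X'_{<t}\ \text{ and }\ X_{t-m:t}=X'_{t-m:t}\big)\le\tfrac12 .
$$

*Proof.* A time shift of a causal coupling is causal, so take $t=0$. Fix $k\ge22$ and set $n_k=2^{-4k}L_k$. For $-L_k\le u<-L_{k-1}$, let $E_u$ be the event that $u$ is the last negative time at which the copies disagree. We show that $E_u$ requires one of three unlikely events.

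*(i) Many weak times.* By Claim 6 and Markov's inequality, the probability that $X$ has more than $n_k$ $k$-weak times in $[-L_k,0)$ is at most $4\cdot2^{-k}$. This event does not depend on $u$.

*(ii) Few checks detect the disagreement.* Condition on $\mathcal F_u$ and suppose $X_u\ne X'_u$. Consider the trial times

$$
t_i=u+1+ib_k,\qquad 1\le i\le\lfloor(L_{k-1}-1)/b_k\rfloor .
$$

They are negative, and each window $[t_i-L_k,t_i)$ contains $u$. Let $z_i\in\mathbb F_2^{2L_k}$ be the difference of the two copies on this window, with the entries after time $u$ set to zero. It is nonzero and $\mathcal F_u$-measurable.

Say that trial $i$ *succeeds* if $R_{t_i-b_k:t_i}=a\,1\,0^k$ for an address $a$ with $\langle c_{k,a},z_i\rangle=1$. By causality, the bits $R_t$ with $t>u$ are i.i.d. fair and independent of $\mathcal F_u$. The trials use disjoint sets of these bits. By (2), they succeed independently, each with probability at least $2^{-k-3}$.

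Since $L_{k-1}=2^{1-2k}L_k$ and $2^k\ge32b_k$, the mean number of successes is at least

$$
\frac{L_{k-1}}{2b_k}\,2^{-k-3}=\frac{2^{-3k-3}L_k}{b_k}\ge4n_k .
$$

By the Chernoff bound, there are fewer than $2n_k$ successes with probability at most $e^{-n_k/2}$.

*(iii) Agreement despite opposite biases.* Call a time $t>u$ *exposed* if $K_t=K'_t=k$, the hashes $Y_t$ and $Y'_t$ differ, and $t$ is not $k$-weak for $X$. This event lies in $\mathcal F_{t-1}$. At an exposed time, causality and Eq. (3) give

$$
\mathbb P(B_t=Y_t|\mathcal F_{t-1})\ge\tfrac12+\tfrac14\delta_k\alpha_k,\qquad
\mathbb P(B'_t=Y_t|\mathcal F_{t-1})\le\tfrac12 .
$$

The copies therefore disagree with conditional probability at least $\delta_k\alpha_k/4\ge2^{5k}/(8L_k)$. The probability that $n_k$ exposed times occur after $u$, and that the copies agree at the first $n_k$ of them, is at most

$$
\exp\Big(-n_k\frac{2^{5k}}{8L_k}\Big)=e^{-2^k/8}.
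$$

Now suppose $E_u$ occurs. The copies then agree on $(u,0)$. At a successful trial they have the same level and address, and their windows differ by exactly $z_i$, so their hashes differ. Unless (i) or (ii) occurs, at least $n_k$ successful trials fall at times that are not $k$-weak. These times are exposed, so (iii) occurs. Summing over $u$,

$$
\mathbb P\Big(\bigcup_{-L_k\le u<-L_{k-1}}E_u\Big)\le4\cdot2^{-k}+L_k\big(e^{-n_k/2}+e^{-2^k/8}\big).
$$

The right side is summable in $k$ and does not depend on the coupling. Choose $k_1\ge21$ so that its sum over $k>k_1$ is at most $1/2$, and take $m=L_{k_1}$. ∎

**Proposition 3.** *The Hashed Echo Process is finitary and is generated by an irreducible, aperiodic countable-state HMM with $\mathbb E\tau^p<\infty$ for all $p<3/2$. It is not standard. Moreover, there is an $m$ such that, in every initially independent causal coupling, each interval of $m$ steps contains a disagreement with probability at least $1/2$.*

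*Proof.* The first sentence is Claims 4 and 5. In an initially independent coupling, the fair bits $R_t$ and $R'_t$ almost surely differ at arbitrarily early times. So $X_{<t}\ne X'_{<t}$ almost surely for every $t$, and Claim 7 gives the last assertion. By Lemma 1, the process is not standard. ∎

## IV. Conclusion

For irreducible, aperiodic countable-state HMMs, three moments of the return time play different roles. The first moment gives an invariant distribution. The moment of order $3/2$ ensures that the output can be generated without foresight, and no lower order does. The second moment ensures finite excess entropy.

Standardness and finite excess entropy do not imply one another in this class. The Branching Copy Process is standard with $\mathbf E=\infty$, while the Hashed Echo Process is nonstandard with $\mathbf E<\infty$.

The obstruction comes from hiding the returns to the root. If they are marked in the output, any irreducible machine can be replaced by a unifilar one with the same return time, whose state is the word emitted since the last mark. Irreducible, aperiodic unifilar machines generate standard processes with no further moment condition, as noted in App. A. So adding one marker bit to each symbol makes the Hashed Echo Process standard.

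## Appendix A

We prove Prop. 1. Call a nonnegative sequence $q(t)$ *$p$-small* if $\sum_tt^{p-2}q(t)<\infty$.

*Replicas* are state sequences drawn independently from the conditional law of $S$ given all of $X$. They are jointly stationary with $X$. Two paths *meet* if they occupy the same state at the same time.

Replicas need not meet, but we show that they fall into finitely many classes within which they do. These classes are a probabilistic analogue of the transition classes of Allahbakhshi and Quas [20]. We then show that, when there are more paths than classes, two of them meet quickly.

**Claim 8.** *There is an integer $d\ge1$ such that, given almost any $X$, replicas fall into $d$ classes of probability $1/d$ each, and two replicas almost surely meet if and only if they are in the same class. For each $t$, the class of $S$ is a function of $(X,S_t)$.*

*Proof.* By the conditional Markov property and backward martingale convergence, the probability vectors

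$$
v_n=\mathbb P(S_0\in\cdot\,|X,S_{-n})=\mathbb P(S_0\in\cdot\,|X,S_{\le-n})
$$

converge almost surely in $\ell^1$ to a probability vector $v$. Define $v'$ in the same way for a second replica $S'$.

By Poincaré recurrence, almost surely $S$ and $S'$ either never meet or meet at arbitrarily early times. In the second case $v=v'$. The event that they never meet is, up to a null set, measurable with respect to $(X,S_{\le-n},S'_{\le-n})$ for every $n$. On this event,

$$
0=\mathbb P(S_0=S'_0|X,S_{\le-n},S'_{\le-n})\longrightarrow\sum_sv(s)v'(s),
$$

so $v\ne v'$. Thus the replicas meet exactly when $v=v'$.

The function $\mathbb P(S'\text{ meets }S\,|X,S)$ is shift invariant, hence constant by ergodicity. The constant is positive because $\mathbb P(S_0=S'_0)>0$. It equals the mass that the conditional law of $v$, given $X$, places on the realized value of $v$. So this law consists of a fixed finite number $d$ of atoms of equal mass. These atoms define the classes.

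Finally, replicas with the same state at time $t$ meet, and so they have the same class. ∎

We need one further consequence of Eq. (1). Suppose that state $s$ at time $a$ and state $s'$ at time $b$ each have positive probability given $X$. If a path labeled $X_{a:b}$ joins them, then all factors in Eq. (1) are positive for that path. Hence

$$
\text{two such states belong to the same class.} \tag{4}
$$

**Claim 9.** *There is a $p$-small sequence $q(t)$ with the following property. Let $w$ be a random word of length $t$, and let $S^0,\ldots,S^d$ be random state paths on $[0,t]$. Assume that:*

1. *each pair $(w,S^i)$ has the stationary law of the output and states on $[0,t]$;*
2. *given $w$ and all the endpoints $S^i_0,S^i_t$, the paths are independent and have the bridge laws.*

*Then the probability that no two of the paths meet is at most $q(t)$.*

*Proof.* Let $\eta=1/(8(d+1))$. Choose a finite set $F$ of states with $\pi(F^c)\le\eta/4$, and put $\theta=\eta/(4|F|^2)$.

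Among $d+1$ replicas, two share a class and hence meet. By stationarity, the probability that no two meet in $[0,m]$ tends to zero as $m\to\infty$. Let $\nu$ be the conditional probability of this event given $X$. Fix $m$ so that $\mathbb P(\nu\ge\theta^{d+1}/2)<\eta/4$.

Let $\nu_r$ be the same probability for $d+1$ paths drawn independently from the law of $(S_0,\ldots,S_m)$ given $X_{-r:m+r}$. By martingale convergence, $\nu_r\to\nu$ almost surely. Fix $r$ so that $\mathbb P(\nu_r>\theta^{d+1}/2)\le\eta/4$.

Call the block $[0,m]$ *good* for a path if $\nu_r\le\theta^{d+1}/2$ and the path's pair of states at times $0$ and $m$ has conditional probability at least $\theta$ given $X_{-r:m+r}$. Define goodness of $[u,u+m]$ by translation. Under the stationary law, a block fails to be good with probability at most

$$
\eta/4+2\pi(F^c)+|F|^2\theta\le\eta .
$$

Suppose a block is good for all $d+1$ paths. Then independent bridges between their states at the ends of the block avoid one another with probability at most $1/2$. This is because $\nu_r$ is at least $\theta^{d+1}$ times that probability.

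Now take $t\ge4(m+2r)$ and consider the blocks $[u,u+m]$ with $r\le u\le t-m-r$. There are at least $3t/4$ of them. By assumption 1 and Lemma 3 of App. B, the probability that more than $2\eta t$ of them fail to be good for a given path is bounded by a $p$-small sequence $q_0(t)$. If this happens for none of the paths, at least $t/2$ blocks are good for all of them. At least $t/(2m)$ of these have $u$ in a single residue class modulo $m$.

Fix a residue class. Condition on $w$ and on the states of all paths at times $0$, $t$, and the times in that class. This determines which blocks of the class are good. By assumption 2, the interiors of these blocks are independent bridges. So each block that is good for all paths contains a meeting with probability at least $1/2$, independently of the others.

We may therefore take

$$
q(t)=(d+1)q_0(t)+m2^{-t/(2m)}
$$

for $t\ge4(m+2r)$, and $q(t)=1$ otherwise. ∎

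The next claim extends the convergence of Birch's lower bound [14] to countable state sets, including those with $H[\pi]=\infty$.

**Claim 10.** *For each $j$, as $n\to\infty$,*

$$
\mathbb E\big\|\mathbb P(X_{0:j}\in\cdot\,|X_{<0},S_{-n})-\mathbb P(X_{0:j}\in\cdot\,|X_{<0})\big\|\to0 .
$$

*Proof.* For a finite set $F$ of states, first reveal $S_0$ if it lies in $F$, and otherwise reveal only that it does not. The chain rule gives

$$
I[S_0;X_{0:n}]\le\log(|F|+1)+\pi(F^c)\,n\log|\mathcal X| .
$$

Since $F$ is arbitrary, $I[S_0;X_{0:n}]=o(n)$.

The numbers $e_n=H[X_0|X_{-n:0},S_{-n}]=H[X_0|X_{<0},S_{\le-n}]$ are nondecreasing, and

$$
e_0+\dots+e_{n-1}=H[X_{0:n}|S_0]=nh_\mu+o(n).
$$

Hence $e_n\to h_\mu$. It follows that $I[X_{0:j};S_{-n}|X_{<0}]=\sum_{i<j}(h_\mu-e_{n+i})\to0$. Pinsker's inequality gives the claim. ∎

**Remark.** A machine is *unifilar* if its current state and output symbol determine its next state. In that case $e_n=H[X_0|S_0]$ for all $n$. Thus $H[X_0|X_{<0},S_{\le0}]=h_\mu$, so the states give no information about the next symbol beyond the past output. If the machine is also aperiodic, run two copies independently until their states meet, and together afterward. This is a causal coupling that succeeds almost surely, so the output is standard.

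Let $\Phi(s,w)$ be the law of the subsequent output when the machine starts in state $s$ and is conditioned to emit the word $w$ first. Put

$$
\varphi_t(s)=\big\|\Phi(s,X_{-t:0})-\mathbb P(X_{\ge0}\in\cdot\,|X_{<0})\big\| ,
$$

with $\varphi_t(s)=1$ if $s$ cannot emit $X_{-t:0}$. This is a function of $s$ and $X_{<0}$.

**Claim 11.** $\mathbb E\varphi_t(S_{-t})\le q(t)$.

*Proof.* Fix $n>t$. Draw a path $S'$ on $[-n,0]$ from the law of the states given $(S_{-n},X_{-n:0})$, using fresh randomness. Given $X$ and the class of $S$, also draw one replica from each of the other $d-1$ classes, independently, and list them in uniformly random order. The classes are equally likely, so each of these paths has the unconditioned replica law.

On $[-t,0]$, these $d+1$ paths satisfy the assumptions of Claim 9. For assumption 2, note that, given $X$, they depend on one another only through their classes and through $S_{-n}$. The classes are determined by the states at time $0$.

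The $d-1$ extra paths meet neither $S$ nor each other. They do not meet $S'$ either. Otherwise a path labeled by $X$ would join $S_{-n}$ to a state of another class, contrary to (4). So $S$ and $S'$ meet in $[-t,0]$ with probability at least $1-q(t)$.

Given $(X_{<0},S_{-n})$, the paths $S$ and $S'$ are independent copies of one Markov chain on $[-n,0]$. Let $S'$ follow $S$ after their first meeting in $[-t,0]$. The coupling inequality gives

$$
\mathbb E\big\|\mathbb P(S_0\in\cdot\,|X_{<0},S_{-t})-\mathbb P(S_0\in\cdot\,|X_{<0},S_{-n})\big\|\le q(t).
$$

The future is generated from $S_0$, so the same bound holds with $X_{0:j}$ in place of $S_0$. Let $n\to\infty$ using Claim 10, and then let $j\to\infty$ by monotone convergence. ∎

*Proof of Proposition 1.* Let $n\ge2$ and $t=\lfloor n/2\rfloor$. Draw $S'$ on $[-n,0]$ from the law of the states given $X_{-n:0}$ alone, using fresh randomness. Given $X$, draw replicas $S^1,\ldots,S^d$ independently, one from each class, in uniformly random order.

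The paths $S^i$ never meet one another. By Claim 9, applied on $[-2t,-t]$, the path $S'$ meets one of them in that interval with probability at least $1-q(t)$. Let $C_i$ be the event that it meets $S^i$ there.

Given $X_{<0}$, the paths $S'$ and $S^i$ are independent Markov chains on $[-n,0]$ with the same transition probabilities $\mathbb P(S_{u+1}\in\cdot\,|S_u,X_{u:0})$. Exchanging them after their first meeting in $[-2t,-t]$ therefore preserves their joint law. Also, $(X_{<0},S^i)$ has the law of $(X_{<0},S)$. By Claim 11,

$$
\mathbb E\big[\varphi_t(S'_{-t});C_i\big]=\mathbb E\big[\varphi_t(S^i_{-t});C_i\big]\le q(t).
$$

Summing over $i$ and using $\varphi_t\le1$ gives $\mathbb E\varphi_t(S'_{-t})\le(d+1)q(t)$.

Finally,

$$
\mathbb P(X_{\ge0}\in\cdot\,|X_{-n:0})=\mathbb E\big[\Phi(S'_{-t},X_{-t:0})\,\big|\,X_{<0}\big].
$$

By convexity of total variation, $\gamma(n)\le(d+1)\,q(\lfloor n/2\rfloor)$, which is $p$-small. ∎

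## Appendix B

We prove the large-deviation estimate used in Claim 9. It is a routine consequence of Lemma 2(b).

**Lemma 3.** *Let $\mathbb E\tau^p<\infty$ with $p>1$. Let $A_0$ be an event depending on finitely many states and symbols, with $\mathbb P(A_0)\le\eta$ for some $\eta>0$, and let $A_u$ be its translate by $u$. Then the sequence $\mathbb P\big(\sum_{u=0}^{t-1}\mathbf 1_{A_u}>2\eta t\big)$ is $p$-small.*

*Proof.* By stationarity, we may assume that $A_u$ depends only on the labeled path between times $u$ and $u+\ell$. Let $\mu=\mathbb E\tau$, and choose $k$ with $\ell\le\eta k\mu/4$.

Let $\sigma\ge0$ be the time of the first visit to the root. Since $\mathbb P(\sigma=j)=\pi_o\mathbb P_o(\tau>j)$, we have $\mathbb E\sigma^{p-1}<\infty$. Hence $\mathbb P(\sigma>\eta t/4)$ is $p$-small.

Divide the path after $\sigma$ into batches of $k$ excursions. Let $Z_i$ count the times $u$ in batch $i$ such that either $A_u$ occurs or $u+\ell$ lies beyond the end of the batch. This count depends only on that batch and is at most its length. So the $Z_i$ are i.i.d. with a finite moment of order $p$. The cycle formula for the stationary law gives

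$$
\mathbb EZ_i\le k\mu\eta+\ell\le\tfrac54k\mu\eta .
$$

Let $n=\lceil6t/(5k\mu)\rceil$. The first $n$ batches have mean total length at least $6t/5$, and $n\mathbb EZ_1\le\frac32\eta t+O(1)$. If more than $2\eta t$ of the events $A_0,\ldots,A_{t-1}$ occur, then one of the following holds:

- $\sigma>\eta t/4$;
- the first $n$ batches have total length less than $t$;
- $Z_1+\dots+Z_n>\frac74\eta t$.

The first probability was treated above. The other two are $p$-small by Lemma 2(b), since $n$ is of order $t$ and each $n$ arises from a bounded number of values of $t$. ∎
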